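# The Limit of Acceleration in Constrained Sampling: Optimal Large Deviations with Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a skew-symmetric matrix to reflected Langevin dynamics (RLD) increases the large deviation rate function of its empirical measure, and this has been used to design samplers on constrained domains. Such samplers are often run with stochastic gradients. We determine the largest rate function, per stochastic gradient, that any algorithm whose queries converge to the target can have. For Gaussian or nondegenerate mini-batch noise it is $\int\Lambda_x^*(-\nabla\log\nu)\,d\nu$, where $\Lambda_x^*$ is the Cramér transform of the stochastic gradient at $x$. For Gaussian noise this is the Donsker–Varadhan rate function of a reversible diffusion, so no skew-symmetric matrix, momentum or memory can improve on reversibility. We construct a deterministic sampler that attains the Gaussian bound for all targets at every fixed noise level. The same sampler satisfies a full large deviation principle for every sub-Gaussian noise law. As a sampler of steady states of reflected diffusions, it is optimal for all these laws at once. For Gibbs targets we prove a dichotomy: one sampler can be optimal for all targets if and only if the dimension is one or the noise is Gaussian.

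## 1 Introduction

Let $K\subset\mathbb R^d$ be a compact domain and $f$ a smooth potential. We study how fast an algorithm can sample
$$\mu_f(dx)\propto e^{-f(x)}dx,\qquad x\in K.\tag{1.1}$$

Projected Langevin Monte Carlo (Bubeck et al., 2018) does this by discretizing the *reflected Langevin dynamics* (RLD). Since breaking reversibility accelerates diffusions (Hwang et al., 2005; Rey-Bellet and Spiliopoulos, 2015), Du et al. (2025) introduced the *skew-reflected non-reversible Langevin dynamics* (SRNLD)
$$dX_t=-(I_d+J(X_t))\nabla f(X_t)\,dt+\sqrt2\,dW_t-(I_d+J(X_t))\mathbf n(X_t)\,d\ell_t.\tag{1.2}$$
Here $J$ is skew-symmetric and divergence-free, $\mathbf n$ is the outward unit normal, and $\ell$ is the boundary local time. RLD is the case $J=0$.

Wang, Tu, Wang and Zhu (2025) proposed to choose $J$ through the large deviations of the empirical measure (Donsker and Varadhan, 1975; Pinsky, 1985). When $J\mathbf n=0$ on $\partial K$, they show that the rate function of (1.2) at $d\nu=e^vd\mu_f$ is
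$$I_S(\nu)+I_A(\nu),\qquad I_S(\nu)=\frac14\int_K|\nabla v|^2d\nu,\qquad I_A(\nu)\ge0,\tag{1.3}$$
where $I_S$ is the rate function of RLD. They note an analogy with the efficiency theory of Bahadur (1967), and leave the optimal design open. Later work extends the variance comparison to anchored dynamics (Ali et al., 2026) and to stochastic gradient schemes with vanishing step size (Ni et al., 2026). Zhu et al. (2026) include discretization error in the choice of $J$.

The exponent (1.3) is measured per unit of diffusion time. The regression experiments of Wang et al. (2025) use stochastic gradients, for which the unit of cost is one gradient evaluation. This leads to the question answered here: **what is the largest rate function per stochastic gradient, over all samplers?**

We use the standard oracle model. An algorithm adaptively picks points $x_1,\dots,x_n\in K$ and receives replies $Y_k\sim Q_{x_k}$ with mean $\nabla f(x_k)$. It is a *sampler* if
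$$L_n=\frac1n\sum_{k=1}^n\delta_{x_k}\tag{1.4}$$
converges to $\mu_f$ whatever the oracle. Give the space $\mathcal P(K)$ of probability measures the weak topology. The *lower bound* and the *upper bound* with rate function $I$ are
$$\liminf_{n\to\infty}\frac1n\log\mathbb P_Q(L_n\in O)\ge-\inf_OI\qquad\text{for open }O,\tag{1.5}$$
$$\limsup_{n\to\infty}\frac1n\log\mathbb P_Q(L_n\in F)\le-\inf_FI\qquad\text{for closed }F.\tag{1.6}$$
Together they form a *large deviation principle* (LDP). The lower bound limits the performance of an algorithm, and the upper bound guarantees it. We show that the best rate function is
$$B_Q(\nu)=\int_K\Lambda_x^*\big(-\nabla\log\rho(x)\big)\,\rho(x)\,dx,\qquad\nu=\rho\,dx,\tag{1.7}$$
where $\Lambda_x^*$ is the Cramér transform of $Q_x$. For noise $\mathcal N(0,\sigma^2I_d)$ it equals $(2/\sigma^2)I_S$. The gain $I_A$ in (1.3) is therefore unavailable per query, to SRNLD or to any other sampler.

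Earlier oracle bounds with stochastic gradients (Chatterji et al., 2022; Chen et al., 2026; Ou and Wang, 2026) give the worst-case order of the number of queries needed for one sample. We are not aware of an earlier exact exponent for each target. Three difficulties arise.

(i) **Consistency without loss in the exponent.** A Langevin scheme with a fixed step is biased. With vanishing steps (Teh et al., 2016) it covers only $o(n)$ units of time. A pilot estimate of $f$ from $o(n)$ queries fails with probability $e^{-o(n)}$.

(ii) **No linear spectral theory.** A general sampler is not Markov. For non-Gaussian noise, the Feynman–Kac eigenvalue problem is replaced by a nonlinear equation.

(iii) **Rare noise is not conservative.** On a rare event the average reply need not be a gradient field. An optimal sampler must respond to it in a way that is right for every possible potential.

Our main device is a sampler that forces a Stein identity to hold for *every* sequence of replies of moderate size. It builds on approachability (Blackwell, 1956), herding (Welling, 2009; Bach et al., 2012) and Stein points (Chen et al., 2018); see also Gorham et al. (2020). Unlike Stein points, it selects each point before evaluating the gradient there. Our lower bounds use Bahadur's change of measure, and Hu et al. (2006) proved a related variance bound for adaptive allocation among finitely many treatments. Kester and Kallenberg (1986) found that curvature of a parametric model can prevent Bahadur's bound from being attained. Theorem 4 identifies exactly when this happens in sampling.

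Section 2 constructs the sampler (Theorem 1) and proves its LDP and its optimality for steady states (Theorem 2). It then identifies the best rate function for Gibbs targets (Theorem 3) and proves the dichotomy (Theorem 4). Section 3 returns to the choice of $J$, and Section 4 concludes. Notation is collected in Appendix A, and the lemmas are proved in Appendix B.

## 2 Main Results

We write $\nu(g)=\int g\,d\nu$. Smooth means $C^\infty$ up to the boundary. The constants $c,C>0$ may change from line to line and never depend on $n$.

**Assumption 1 (Domain and Design).** $K$ is the closure of a bounded connected open set with smooth boundary. A *design* is a smooth matrix field $A$ on $K$, not necessarily symmetric, with $\langle A(x)\xi,\xi\rangle\ge a|\xi|^2$ for some $a>0$.

**Assumption 2 (Oracle).** An *oracle* is a Markov kernel $(Q_x)_{x\in K}$ into $\mathbb R^d$ such that
$$\Lambda_x(\theta)=\log\int e^{\langle\theta,y\rangle}Q_x(dy)$$
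is smooth on $K\times\mathbb R^d$ and at most $C(1+|\theta|^2)$.

Let $m(x)$ and $\Sigma(x)$ be the mean and covariance of $Q_x$, and let $\Lambda_x^*(p)=\sup_\theta\{\langle\theta,p\rangle-\Lambda_x(\theta)\}$. We call $Q$ a *gradient oracle* if $m=\nabla f$ for a smooth $f$, and *nondegenerate* if $\Sigma(x)$ is invertible for all $x$. Jensen's inequality, Taylor's formula and Chernoff's bound give
$$0\le\Lambda_x(\theta)-\langle m(x),\theta\rangle\le C|\theta|^2,\qquad Q_x(|y|>t)\le Ce^{-ct^2}.\tag{2.1}$$
The *tilt* of $Q$ by a smooth vector field $\theta$ is
$$Q^\theta_x(dy)=e^{\langle\theta(x),y\rangle-\Lambda_x(\theta(x))}Q_x(dy).$$
Tilts, and finite mixtures of tilts with smooth weights, are again oracles.

**Definition 1.** An *algorithm* is, for each budget $n$, a measurable rule that selects $x_k\in K$ from the earlier queries, the earlier replies and independent randomness. Given all of these, $Y_k$ has law $Q_{x_k}$. It is a *sampler* if $L_n\to\mu_f$ in probability for every gradient oracle, where $m=\nabla f$.

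The definition allows auxiliary variables, unlimited memory and unlimited computation. Each reply uses fresh noise, so methods that identify or reuse a mini-batch are outside the model.

### 2.1 Construction of the Sampler

Let $\mathcal T$ be the space of smooth vector fields $\theta$ with $\langle\theta,\mathbf n\rangle=0$ on $\partial K$, and let
$$\mathcal D_A=\{\psi\in C^\infty(K):A\nabla\psi\in\mathcal T\}.$$
Stein's identity says that $\mu_f(\nabla\cdot\theta-\langle\theta,\nabla f\rangle)=0$ for $\theta\in\mathcal T$. Its empirical counterpart is
$$S_k(\theta)=\sum_{i=1}^k\big(\nabla\cdot\theta(x_i)-\langle\theta(x_i),Y_i\rangle\big).\tag{2.2}$$
We will keep $S_k(A\nabla\psi)$ small for all $\psi\in\mathcal D_A$. The next lemma supplies a point at which any bounded reply pushes the current error towards zero.

**Lemma 1 (Quantitative Maximum Principle).** *There is $C=C(K,A)$ with the following property. If $M\ge1$ and $\varphi\in C^{d+2}(K)$ satisfies $\int_K\varphi\,dx=0$ and $\langle A\nabla\varphi,\mathbf n\rangle=0$ on $\partial K$, then*
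$$\min_K\big\{\nabla\cdot(A\nabla\varphi)+M|A\nabla\varphi|\big\}\le-e^{-CM}\|\varphi\|_{L^1}.\tag{2.3}$$

*Proof.* See Appendix B.1. ∎

Fix $\varepsilon\in(0,1)$ and put $s=\lceil4(d+3)/\varepsilon\rceil$. Let $\mathbb H$ be the closed subspace of $H^s(K)$ defined by the two conditions on $\varphi$ in Lemma 1. It embeds into $C^{d+2}(K)$, and compactly into $L^2(K)$. Hence it has an orthogonal basis $(e_j)$ that is orthonormal in $L^2$, with $\|e_j\|_{H^s}\to\infty$. Set
$$V_n=\operatorname{span}\{e_j:\|e_j\|_{H^s}\le n\},\qquad M_n=1+(\log n)^{3/4}.$$

**The balanced sampler with design $A$.** Start from $\varphi_0=0$. For $k=1,\dots,n$, query the lexicographically first point
$$x_k\in\arg\min_K\big\{\nabla\cdot(A\nabla\varphi_{k-1})+M_n|A\nabla\varphi_{k-1}|\big\}.\tag{2.4}$$
Let $\bar Y_k$ be the projection of the reply $Y_k$ onto the ball $\{|y|\le M_n\}$. Set $\varphi_k=\varphi_{k-1}+z_k$, where
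$$z_k=\sum_{e_j\in V_n}\big(\nabla\cdot(A\nabla e_j)(x_k)-\langle A\nabla e_j(x_k),\bar Y_k\rangle\big)e_j.\tag{2.5}$$
The algorithm has no step size, injects no noise, and is given neither $f$ nor the noise law.

**Theorem 1 (Pathwise Stein Identity).** *There is $C=C(K,A,\varepsilon)$ such that, for every sequence of replies, all $k\le n$ and all $\psi\in\mathcal D_A$,*
$$|S_k(A\nabla\psi)|\le C\|\psi\|_{H^s}\,(n^\varepsilon+T_n),\qquad T_n=\sum_{i=1}^n(|Y_i|-M_n)_+.\tag{2.6}$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb H$ onto $V_n$, which is the same for both inner products. Sobolev embedding and interpolation give
$$\|u\|_{C^2}\le C\|u\|_{H^{d+3}}\le C\|u\|_{L^2}^{1-\varepsilon/4}\|u\|_{H^s}^{\varepsilon/4}.$$
For $\varphi\in V_n$ we have $\|\varphi\|_{H^s}\le n\|\varphi\|_{L^2}$. For $\psi\in\mathbb H$ we have $\|\psi-\Pi\psi\|_{L^2}\le n^{-1}\|\psi\|_{H^s}$. Therefore
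$$\|\varphi\|_{C^2}\le Cn^{\varepsilon/4}\|\varphi\|_{L^2},\qquad\|\psi-\Pi\psi\|_{C^2}\le Cn^{\varepsilon/4-1}\|\psi\|_{H^s}.\tag{2.7}$$

By (2.5), every $\varphi\in V_n$ satisfies
$$\langle\varphi,z_k\rangle_{L^2}=\nabla\cdot(A\nabla\varphi)(x_k)-\langle A\nabla\varphi(x_k),\bar Y_k\rangle.$$
Thus $\|z_k\|_{L^2}\le b:=CM_nn^{\varepsilon/4}$. The inequality $\|\varphi\|_{L^2}^2\le\|\varphi\|_{L^1}\|\varphi\|_\infty$ and (2.7) give $\|\varphi\|_{L^1}\ge cn^{-\varepsilon/4}\|\varphi\|_{L^2}$ on $V_n$. Since $|\bar Y_k|\le M_n$, the choice (2.4) and Lemma 1 yield
$$\langle\varphi_{k-1},z_k\rangle_{L^2}\le-\beta\|\varphi_{k-1}\|_{L^2},\qquad\beta:=ce^{-CM_n}n^{-\varepsilon/4}.$$
Consequently
$$\|\varphi_k\|_{L^2}^2\le\|\varphi_{k-1}\|_{L^2}^2-2\beta\|\varphi_{k-1}\|_{L^2}+b^2.$$
The norm cannot increase once it exceeds $b^2/(2\beta)$, and one step adds at most $b$. As $M_n^2e^{CM_n}=n^{o(1)}$, we obtain $\|\varphi_k\|_{L^2}\le b^2/(2\beta)+b\le Cn^\varepsilon$.

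We may assume $\int\psi\,dx=0$. Let $\bar S_k$ be (2.2) with $\bar Y_i$ in place of $Y_i$. Then $\bar S_k(A\nabla\Pi\psi)=\langle\varphi_k,\Pi\psi\rangle_{L^2}$, which is at most $Cn^\varepsilon\|\psi\|_{H^s}$ in absolute value. By (2.7),
$$|\bar S_k(A\nabla(\psi-\Pi\psi))|\le CM_nn^{\varepsilon/4}\|\psi\|_{H^s}.$$
Finally $|S_k(A\nabla\psi)-\bar S_k(A\nabla\psi)|\le\|A\nabla\psi\|_\infty T_n$. Adding the three bounds proves (2.6). ∎

From now on $\varepsilon=1/4$. By (2.1), $\sup_x\int e^{t(|y|-M_n)_+}Q_x(dy)\to1$ for every $t>0$, and $ne^{-cM_n^2}\to0$. Chernoff's bound and a union bound therefore give, for every oracle and every $\delta>0$,
$$\frac1n\log\mathbb P_Q(T_n>\delta n)\to-\infty,\qquad\mathbb P_Q(T_n>0)\to0.\tag{2.8}$$

### 2.2 Preliminaries: Steady States and Change of Measure

A design $A$ and an oracle $Q$ with mean $m$ define the generator
$$\mathcal L\psi=\nabla\cdot(A\nabla\psi)-\langle m,A\nabla\psi\rangle,\qquad\psi\in\mathcal D_A,\tag{2.9}$$
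of a diffusion reflected along $-A^\top\mathbf n$. For $m=\nabla f$ and $A=(I_d+J)^\top$, this is SRNLD, with no condition on $J\mathbf n$.

We use the following standard consequences of Schauder theory, Hopf's lemma and the Krein–Rutman theorem (Gilbarg and Trudinger, 2001, Section 6.7; Lieberman, 2013).

- Exactly one $\pi^A_Q\in\mathcal P(K)$ satisfies $\pi_Q^A(\mathcal L\psi)=0$ for all $\psi\in\mathcal D_A$. This *steady state* has a smooth positive density.
- For $\alpha\in(0,1)$, the map $(\psi,\lambda)\mapsto\mathcal L\psi+\lambda$ is an isomorphism onto $C^\alpha(K)$. Here $\lambda\in\mathbb R$, and $\psi\in C^{2,\alpha}(K)$ has zero integral and satisfies the boundary condition. Smooth data give smooth solutions.

For a gradient oracle, Stein's identity shows that $\pi_Q^A=\mu_f$ for every design.

**Remark 1.** With exact replies $Y_k=\nabla f(x_k)$, we have $T_n=0$ for large $n$. Solving $\mathcal L\psi=g-\mu_f(g)$ and applying Theorem 1 gives, for every smooth $g$,
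$$\max_{k\le n}\Big|\sum_{i\le k}\big(g(x_i)-\mu_f(g)\big)\Big|\le Cn^{\varepsilon}.$$

**Lemma 2 (Change of Measure).** *Let $Q,Q'$ be oracles with $|\log(dQ'_x/dQ_x)(y)|\le C(1+|y|)$ and $\mathrm{KL}(Q'_x\|Q_x)\le\kappa(x)$, where $\kappa$ is continuous. For any algorithm, any event $E$ on which $L_n(\kappa)\le r$, and any $\delta>0$,*
$$\mathbb P_Q(E)\ge e^{-n(r+\delta)}\Big(\mathbb P_{Q'}(E)-\frac C{n\delta^2}\Big).$$

*Proof.* See Appendix B.2. ∎

### 2.3 Large Deviation Principle

For a smooth vector field $\theta$, put $\mathcal H_Q\theta(x)=\nabla\cdot\theta(x)-\Lambda_x(\theta(x))$. Define
$$I^A_Q(\nu)=\sup_{\psi\in\mathcal D_A}\nu\big(\mathcal H_Q(A\nabla\psi)\big),\qquad B_Q(\nu)=\sup_{\theta\in\mathcal T}\nu(\mathcal H_Q\theta).\tag{2.10}$$
Both functions are convex and lower semicontinuous, and $0\le I_Q^A\le B_Q$. Lemma 4 below shows that $B_Q$ agrees with (1.7). The process
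$$Z_k(\theta)=\exp\sum_{i\le k}\big(\langle\theta(x_i),Y_i\rangle-\Lambda_{x_i}(\theta(x_i))\big)$$
is a mean-one martingale under $\mathbb P_Q$, and
$$\sum_{i\le k}\mathcal H_Q\theta(x_i)=S_k(\theta)+\log Z_k(\theta).\tag{2.11}$$

The next lemma replaces the principal eigenfunction of the Feynman–Kac semigroup.

**Lemma 3 (Nonlinear Eigenvalue Problem).** *For every smooth $g$ there are $\psi_g\in\mathcal D_A$ and $\lambda(g)\in\mathbb R$ with $\mathcal H_Q(A\nabla\psi_g)=g-\lambda(g)$.*

*Proof.* See Appendix B.3. ∎

**Theorem 2 (Optimal LDP for Steady States).** *Fix a design $A$.*

*(a) For every oracle $Q$, the balanced sampler satisfies the LDP with rate function $I_Q^A$, and $L_n\to\pi_Q^A$ in probability. In particular, it is a sampler.*

*(b) Suppose an algorithm has $L_n\to\pi_Q^A$ in probability for every oracle $Q$. Then for every $Q$ it satisfies the lower bound (1.5) with rate function $I_Q^A$.*

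So one algorithm is optimal for all drifts, all noise laws and all deviations. The noise may be degenerate, and the drift need not be a gradient.

*Proof.* *Step 1: upper bound.* Let $\theta=A\nabla\psi$ with $\psi\in\mathcal D_A$. By (2.11) and Markov's inequality,
$$\mathbb P_Q\big(L_n(\mathcal H_Q\theta)>r\big)\le e^{-n(r-\delta)}+\mathbb P_Q\big(S_n(\theta)>\delta n\big).$$
The last term is superexponentially small by Theorem 1 and (2.8). Hence
$$\limsup_{n\to\infty}\frac1n\log\mathbb P_Q\big(L_n(\mathcal H_Q\theta)>r\big)\le-r.\tag{2.12}$$
If $F$ is closed and $r<\inf_FI_Q^A$, then finitely many of the open sets $\{\nu:\nu(\mathcal H_Q\theta)>r\}$ cover the compact set $F$. This proves (1.6).

If $I_Q^A(\nu)=0$, testing with $t\psi$ and letting $t\to0^\pm$ gives $\nu(\mathcal L\psi)=0$. So $\nu=\pi_Q^A$, and the upper bound implies $L_n\to\pi_Q^A$. It remains to prove (b), which then also gives the lower bound in (a).

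*Step 2: tilted steady states.* For smooth $g$, let $\theta_g=A\nabla\psi_g$ as in Lemma 3. The tilt $Q^{\theta_g}$ has mean $m_g=\nabla\Lambda(\theta_g)$. Its relative entropy with respect to $Q_x$ is $\kappa_g=\langle\theta_g,m_g\rangle-\Lambda(\theta_g)$. Let $\nu_g$ be its steady state. Since $\nu_g(\nabla\cdot\theta_g-\langle m_g,\theta_g\rangle)=0$,
$$r_g:=\nu_g(\kappa_g)=\nu_g(\mathcal H_Q\theta_g)=\nu_g(g)-\lambda(g).\tag{2.13}$$
Let $\tilde I\ge0$ be the function on $\mathcal P(K)$ whose epigraph is the closed convex hull of $\{(\nu_g,r):g\text{ smooth},\ r\ge r_g\}$. By (2.13), its conjugate satisfies $\tilde I^*(g)\ge\lambda(g)$. This conjugate is $1$-Lipschitz in the supremum norm, so smooth $g$ suffice in the Fenchel–Moreau theorem. Thus
$$\tilde I(\nu)\le\sup_g\{\nu(g)-\lambda(g)\}=\sup_g\nu(\mathcal H_Q\theta_g)\le I_Q^A(\nu).\tag{2.14}$$

*Step 3: mixtures.* Take a finite convex combination $\nu=\sum_ia_i\nu_{g_i}$, and set
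$$\omega_i=a_i\frac{d\nu_{g_i}}{d\nu},\qquad Q'_x=\sum_i\omega_i(x)Q_x^{\theta_{g_i}}.$$
The weights are smooth, so $Q'$ is an oracle. Its mean $m'$ satisfies $m'\nu=\sum_ia_im_{g_i}\nu_{g_i}$. Summing the stationarity equations of the $\nu_{g_i}$ gives $\pi^A_{Q'}=\nu$. By convexity of relative entropy,
$$\mathrm{KL}(Q'_x\|Q_x)\le\kappa(x):=\sum_i\omega_i(x)\kappa_{g_i}(x),\qquad\nu(\kappa)=\sum_ia_ir_{g_i}.$$

Let $O$ be an open set containing $\nu$. By the hypothesis of (b), the event $\{L_n\in O,\ L_n(\kappa)\le\nu(\kappa)+\delta\}$ has $\mathbb P_{Q'}$-probability tending to one. Lemma 2 and $\delta\downarrow0$ give
$$\liminf_{n\to\infty}\frac1n\log\mathbb P_Q(L_n\in O)\ge-\sum_ia_ir_{g_i}.$$
Since $O$ is open, this extends to limits of convex combinations. So (1.5) holds with $\tilde I$, and by (2.14) it holds with $I_Q^A$. ∎

### 2.4 The Best Rate Function for a Gibbs Target

A sampler has to be consistent only for gradient oracles. This is weaker than the hypothesis of Theorem 2(b), and it leaves room for the larger rate function $B_Q$.

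**Lemma 4 (Integral Formula).** *Let $Q$ be an oracle. If $\nu=\rho\,dx$ with $\rho\in W^{1,1}(K)$, then $B_Q(\nu)=\int\Lambda_x^*(p_\nu(x))\,\nu(dx)$, where $p_\nu=-\nabla\rho/\rho$. For all other $\nu$, $B_Q(\nu)=\infty$.*

*Proof.* See Appendix B.4. ∎

If $Q$ is nondegenerate, $\nabla\Lambda_x$ is a diffeomorphism onto the interior $D_x$ of the convex hull of the support of $Q_x$, with inverse $\nabla\Lambda_x^*$ (Barndorff-Nielsen, 1978, Chapter 9). By the implicit function theorem, $D=\{(x,p):p\in D_x\}$ is relatively open in $K\times\mathbb R^d$ and $\Lambda^*$ is smooth on $D$.

For a smooth field $b$ with $b(x)\in D_x$ for all $x$, let $Q[b]$ be the tilt of $Q$ by $\nabla\Lambda^*(b)$. It has mean $b$, and
$$\mathrm{KL}(Q[b]_x\|Q_x)=\Lambda_x^*(b(x)).\tag{2.15}$$

**Assumption 3 (Gaussian or Mini-Batch Noise).** $Q$ is a nondegenerate gradient oracle. Either every $Q_x$ is Gaussian, or $Q_x=\sum_{i=1}^Nw_i(x)\delta_{G_i(x)}$ with smooth vector fields $G_i$ and smooth weights $w_i>0$.

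This assumption enters only through the following approximation.

**Lemma 5.** *Under Assumption 3, if $B_Q(\nu)<\infty$, there are smooth $f_j$ with $\nabla f_j(x)\in D_x$ for all $x$, $\mu_{f_j}\to\nu$, and $\limsup_jB_Q(\mu_{f_j})\le B_Q(\nu)$.*

*Proof.* See Appendix B.5. ∎

**Theorem 3 (Best Rate Function).**

*(a) Let $Q$ satisfy Assumption 3. Every sampler satisfies the lower bound (1.5) with rate function $B_Q$. The bound still holds if $L_n$ is replaced by any estimator $\hat\mu_n\in\mathcal P(K)$ that is computed from the run of the sampler and is consistent for all gradient oracles.*

*(b) For every smooth $f_0$ there is a sampler that satisfies the upper bound (1.6) with rate function $B_Q$, for every oracle $Q$ with mean $\nabla f_0$.*

*Hence, under Assumption 3, $B_Q$ is the largest rate function that a sampler can have under $Q$, and it is attained.*

*Proof.* **Part (a).** By Lemma 5, it suffices to consider an open set $O$ containing $\nu=\mu_{f'}$, where $f'$ is smooth and $\nabla f'(x)\in D_x$ for all $x$. The oracle $Q'=Q[\nabla f']$ is a gradient oracle with target $\nu$. Put $\kappa=\Lambda^*(\nabla f')$. Lemma 4 gives $\nu(\kappa)=B_Q(\nu)$, so
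$$\mathbb P_{Q'}\big(\hat\mu_n\in O,\ L_n(\kappa)\le B_Q(\nu)+\delta\big)\to1.$$
Now apply Lemma 2 with (2.15), and let $\delta\downarrow0$. Note that consistency was used only for tilts of $Q$. If $Q$ is Gaussian, these are Gaussian oracles with the same covariance.

**Part (b).** Run the balanced sampler with $A=I_d$, and monitor
$$\|S_k\|_*=\sup\{|S_k(\theta)|:\theta\in\mathcal T,\ \|\theta\|_{H^s}\le1\}.$$
Let $\tau$ be the first $k\le n$ with $\|S_k\|_*>n^{3/4}$, and let $\tau=n+1$ if there is none. After time $\tau$, take the queries from a fresh copy of the balanced sampler that is fed $\nabla f_0(x_k)$ in place of the replies.

*Consistency.* Consider any gradient oracle, with mean $\nabla f$, and write $\xi_i=Y_i-\nabla f(x_i)$. For $\theta\in\mathcal T$, Stein's identity allows us to solve the Neumann problem
$$\Delta\psi-\langle\nabla f,\nabla\psi\rangle=\nabla\cdot\theta-\langle\nabla f,\theta\rangle,\qquad\|\psi\|_{H^{s+1}}\le C\|\theta\|_{H^s}.$$
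Then
$$S_k(\theta)=S_k(\nabla\psi)-\sum_{i\le k}\langle(\theta-\nabla\psi)(x_i),\xi_i\rangle.$$
The process $N_k=\sum_{i\le k}\xi_i\delta_{x_i}$ is a martingale in the Hilbert space dual to $H^s(K;\mathbb R^d)$. Doob's inequality gives $\mathbb E\max_{k\le n}\|N_k\|^2\le Cn$. For the run without switching, Theorem 1 yields
$$\max_{k\le n}\|S_k\|_*\le C\Big(n^{1/4}+T_n+\max_{k\le n}\|N_k\|\Big).$$
By (2.8), the switch occurs with probability tending to zero. Theorem 2(a) then shows that the algorithm is a sampler.

*Upper bound.* Let $Q$ have mean $\nabla f_0$, and let $\theta\in\mathcal T$. By (2.11) and the definition of $\tau$,
$$\sum_{i<\tau}\mathcal H_Q\theta(x_i)\le Cn^{3/4}+\max_{0\le k\le n}\log Z_k(\theta).$$
The term $i=\tau$ is bounded. By (2.1) and Stein's identity, $\mu_{f_0}(\mathcal H_Q\theta)\le0$. Remark 1 therefore bounds the sum over $i>\tau$ by $Cn^{1/4}$. The maximal inequality for $Z_k(\theta)$ gives
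$$\mathbb P_Q\big(L_n(\mathcal H_Q\theta)>r\big)\le e^{-nr+Cn^{3/4}}.$$
So (2.12) holds for all $\theta\in\mathcal T$, and the covering argument after (2.12) completes the proof. ∎

### 2.5 Uniformly Optimal Samplers

Like Hodges' estimator, the sampler in Theorem 3(b) favors one reference potential. It shows that $B_Q$ is sharp, but a useful sampler should be optimal whatever the target. The next theorem decides when this is possible.

**Theorem 4 (Dichotomy).**

*(a) If $d=1$, the balanced sampler with $A=1$ satisfies the LDP with rate function $B_Q$ for every oracle $Q$.*

*(b) Let $Q_x=\mathcal N(\nabla f(x),\Sigma(x))$ be nondegenerate, and let $A$ be a positive constant multiple of $\Sigma^{-1}$. For every smooth $f$, the balanced sampler with design $A$ satisfies the LDP with rate function*
$$B_Q(\nu)=2\int_K\langle\nabla u,\Sigma^{-1}\nabla u\rangle\,d\mu_f,\qquad u=\sqrt{d\nu/d\mu_f},\tag{2.16}$$
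*where the value is $\infty$ unless $\nu\ll\mu_f$ and $u\in H^1(K)$.*

*(c) Conversely, let $d\ge2$ and let $Q$ be a nondegenerate oracle with mean $\nabla f$. Let $\delta>0$ be small enough that $Q_h=Q[\nabla f+\nabla h]$ is defined for all smooth $h$ with $\|\nabla h\|_\infty<\delta$. Suppose that one algorithm satisfies, under each of these $Q_h$, the upper bound with rate function $B_{Q_h}$. Then every $Q_x$ is Gaussian.*

The functional (2.16) is the Donsker–Varadhan rate function of the reversible diffusion with Dirichlet form $2\int\langle\nabla u,\Sigma^{-1}\nabla u\rangle d\mu_f$. For $\Sigma=\sigma^2I_d$ it equals $(2/\sigma^2)I_S$, and the design $A=I_d$ attains it for all $\sigma$.

*Proof.* **Part (a).** On an interval, every $\theta\in\mathcal T$ is the derivative of some $\psi\in\mathcal D_1$. Thus $I_Q^1=B_Q$, and Theorem 2(a) applies.

**Part (b).** Formula (2.16) follows from Lemma 4, since $p_\nu=\nabla f-2\nabla u/u$. The function $I_Q^A$ is unchanged when $A$ is multiplied by a positive constant, so take $A=\Sigma^{-1}$.

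In Step 2 of the proof of Theorem 2, the tilt $Q^{\theta_g}$ now has mean $\nabla(f+\psi_g)$. Hence $\nu_g=\mu_{f+\psi_g}$, and $r_g=B_Q(\nu_g)$ by (2.15) and Lemma 4. Since $B_Q$ is convex and lower semicontinuous, $B_Q\le\tilde I$. Together with (2.14) and $I_Q^A\le B_Q$, this gives $I_Q^A=B_Q$.

**Part (c).** Write $\mu=\mu_f$ and $\theta_h=\nabla\Lambda^*(\nabla f+\nabla h)$. The Cramér transform of $Q_h$ is
$$\Lambda^*_h(p)=\Lambda^*(p)-\langle\theta_h,p\rangle+\Lambda(\theta_h).\tag{2.17}$$

*Step 1: a non-conservative perturbation.* Let $z$ be a smooth divergence-free field with compact support in the interior of $K$. For small $t>0$, put
$$b=e^f\Sigma z,\qquad m_t=\nabla f+tb,\qquad R_t=Q[m_t].$$
By compactness of $\mathcal P(K)$, there is $\nu_t$ such that $\limsup_n\mathbb P_{R_t}(L_n\in U)>0$ for every neighborhood $U$ of $\nu_t$. This measure does not depend on $h$.

The relative entropy of $R_t$ with respect to $Q_h$ is $\kappa=\Lambda_h^*(m_t)$. Lemma 2 and the assumed upper bound give $\inf_{\bar U}B_{Q_h}\le\sup_{\nu\in U}\nu(\kappa)$. Shrinking $U$ and using lower semicontinuity,
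$$B_{Q_h}(\nu_t)\le\nu_t\big(\Lambda_h^*(m_t)\big).$$
For $h=0$ this gives $B_Q(\nu_t)\le\nu_t(\Lambda^*(m_t))\le Ct^2$. For general $h$, Lemma 4 and (2.17) turn it into
$$\nu_t\big(\langle\theta_h,m_t-p_{\nu_t}\rangle\big)\le\nu_t(\Lambda^*(m_t))-B_Q(\nu_t)\le Ct^2.\tag{2.18}$$

*Step 2: linearization.* By (2.1), $\Lambda_x^*(p)\ge c|p-\nabla f(x)|^2$. Hence $u_t=\sqrt{d\nu_t/d\mu}$ satisfies $\|\nabla u_t\|_{L^2}\le Ct$. By the Poincaré inequality, $u_t\to1$ in $L^2$. Along a sequence $t\downarrow0$, also $2\nabla u_t/t\to\nabla\chi$ weakly in $L^2$ for some $\chi\in H^1(K)$.

The left side of (2.18) equals $\int\langle\theta_h,\,tb\,u_t^2+2u_t\nabla u_t\rangle d\mu$. Dividing by $t$ and passing to the limit,
$$\int_K\langle\theta_h,b+\nabla\chi\rangle\,d\mu\le0\qquad\text{whenever }\|\nabla h\|_\infty<\delta.\tag{2.19}$$
For any smooth $h$ we have $\theta_{th}=t\Sigma^{-1}\nabla h+O(t^2)$. Letting $t\to0^\pm$ in (2.19) gives
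$$\int_K\langle\Sigma^{-1}\nabla h,b+\nabla\chi\rangle\,d\mu=0.$$
The contribution of $b$ is a multiple of $\int\langle\nabla h,z\rangle dx=0$. Letting $h\to\chi$ in $H^1$ therefore shows that $\nabla\chi=0$. The same argument applies to $-z$, so (2.19) becomes
$$\int_K\big\langle\nabla\Lambda_x^*(\nabla f+\nabla h),\Sigma z\big\rangle\,dx=0\qquad\text{whenever }\|\nabla h\|_\infty<\delta.\tag{2.20}$$

*Step 3: rigidity.* We use the classical argument that a scalar null Lagrangian is affine in the gradient. Take $h=\langle p,x\rangle+th_1$ with $|p|<\delta$, and differentiate (2.20) twice at $t=0$:
$$\int_KD^3\Lambda_x^*(\nabla f+p)\,[\Sigma z,\nabla h_1,\nabla h_1]\,dx=0.$$
Choose $h_1=j^{-1}\zeta(x)\sin(j\langle\xi,x\rangle)$ with smooth $\zeta$ and $\xi\ne0$, and let $j\to\infty$. Since $\zeta$ is arbitrary,
$$D^3\Lambda_x^*(\nabla f(x)+p)\,[\Sigma(x)z(x),\xi,\xi]=0\qquad\text{for all }x,\ \xi.$$
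Because $d\ge2$, the value $z(x)$ at an interior point is arbitrary: take $z$ to be a constant skew-symmetric matrix times the gradient of a test function. So $D^3\Lambda_x^*$ vanishes near $\nabla f(x)$. Then $\Lambda_x$ is quadratic near $0$, and $Q_x$ is Gaussian. Boundary points follow by continuity. ∎

**Remark 2 (Size of the Obstruction).** Let $Q$ be any nondegenerate gradient oracle, $A=\Sigma^{-1}$ and $h\in\mathcal D_A$. At $\nu=\mu_{f+th}$, the field $tA\nabla h$ is within $O(t^2)$ of the pointwise maximizer $\theta_{th}$. Hence $B_Q(\nu)-I_Q^A(\nu)=O(t^4)$, whereas $B_Q(\nu)$ has order $t^2$ for nonconstant $h$. The obstruction in (c) is thus invisible to the curvature of the rate function, and therefore to comparisons of asymptotic variance.

## 3 Implications and Examples

### 3.1 The Choice of the Skew-Symmetric Matrix

In (1.3) the skew-symmetric part adds a nonnegative term to the rate function. Per query, it subtracts one. Write $|\theta|_\Sigma^2=\langle\theta,\Sigma\theta\rangle$.

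**Proposition 1.** *Let $Q$ be a nondegenerate Gaussian gradient oracle, and let $d\nu=e^vd\mu_f$ with $v$ smooth. For every design,*
$$I_Q^A(\nu)=B_Q(\nu)-\frac12\inf_{\psi\in\mathcal D_A}\int_K|A\nabla\psi+\Sigma^{-1}\nabla v|_\Sigma^2\,d\nu.$$
*If $d\ge2$, the last term vanishes for all such $\nu$ only if $A$ is a constant multiple of $\Sigma^{-1}$. In particular, for $\Sigma=\sigma^2I_d$ and $A=(I_d+J)^\top$, the unique optimal choice is $J=0$.*

*Proof.* For $\theta\in\mathcal T$, integration by parts gives $\nu(\mathcal H_Q\theta)=-\nu\big(\langle\theta,\nabla v\rangle+\frac12|\theta|_\Sigma^2\big)$. Completing the square proves the formula.

Suppose the last term always vanishes, and put $G=(\Sigma A)^{-1}$. For every smooth $v$, the field $G\nabla v$ is then an $L^2$ limit of gradients, so its Jacobian is symmetric. At a critical point of $v$ this Jacobian is $G\nabla^2v$. The Hessian there is an arbitrary symmetric matrix, so $G(x)=c(x)I_d$. Then $\nabla c$ is parallel to every $\nabla v$, and $c$ is constant. ∎

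**Remark 3 (Relation to SRNLD).** This agrees with (1.3). Under the assumptions of Wang et al. (2025), an integration by parts in their formula for $I_A$ gives
$$I_A(\nu)=\frac14\sup_\psi\int_K\big(2\langle J\nabla v,\nabla\psi\rangle-|\nabla\psi|^2\big)d\nu\le\gamma^2I_S(\nu),\qquad\gamma=\sup_K\|J\|.$$
An Euler step of size $\eta$ for (1.2) receives noise with covariance $\eta^2\sigma^2(I_d+J)(I_d+J)^\top$ from the oracle. This can be absorbed into the prescribed covariance $2\eta I_d$, as in Ma et al. (2015), only if $\eta\le2/(\sigma^2(1+\gamma^2))$. Then
$$\eta\,(I_S+I_A)\le\frac2{\sigma^2}I_S.$$
The matrix $J$ amplifies the gradient noise at least as much as it increases the rate function.

### 3.2 Biased Algorithms and Finite Budgets

Fixed-step schemes are not exactly consistent. For Gaussian noise, the lower bound has a version that covers them and has no dimension-dependent constants. Fix $\Sigma$, and write $\mathbb P_f$ for the law under the Gaussian oracle with mean $\nabla f$.

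**Proposition 2.** *Let $v$ be smooth, let $U\subset\mathcal P(K)$ be a Borel set, and put $r=\frac12\sup_{\nu'\in U}\nu'(\langle\nabla v,\Sigma^{-1}\nabla v\rangle)$. For every algorithm and every $n$,*
$$\mathbb P_{f-v}(L_n\in U)\ge p\quad\Longrightarrow\quad\mathbb P_f(L_n\in U)\ge\exp\Big(-\big(\sqrt{nr}+\sqrt{\log(1/p)}\big)^2\Big).$$

*Proof.* The likelihood ratio of $\mathbb P_{f-v}$ to $\mathbb P_f$ is $Z_n(\theta)$ with $\theta=-\Sigma^{-1}\nabla v$. On $\{L_n\in U\}$, we have $Z_n(\theta)^q\le Z_n(q\theta)e^{(q^2-q)nr}$ for $q>1$. Hölder's inequality gives
$$p\le\mathbb P_f(L_n\in U)^{1-1/q}e^{(q-1)nr}.$$
Optimizing over $q$ proves the claim. ∎

As $U$ shrinks to $\mu_{f-v}$, the constant $r$ tends to $B_Q(\mu_{f-v})$.

### 3.3 Toy Example: Sign Noise

Let $Y=\nabla f(x)+\sigma\zeta$, with $\zeta$ uniform on $\{-1,1\}^d$. This is the gradient of a random term in the finite average of the functions $f+\sigma\langle\zeta,\cdot\rangle$. Lemma 4 gives, for $d\nu=e^vd\mu_f$,
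$$B_Q(\nu)=\sum_{i=1}^d\int_K\Gamma\Big(\frac{\partial_iv}\sigma\Big)d\nu,\qquad\Gamma(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t),$$
with $\Gamma=\infty$ outside $[-1,1]$. For $d=1$, the balanced sampler attains this rate function for all $f$. For $d\ge2$, no algorithm attains the optimal rate function for all small tilts $Q_h$ at once. Since $\log\cosh t\le t^2/2$, the design $A=I_d$ still has rate function at least $(2/\sigma^2)I_S$ in every dimension.

## 4 Concluding Remarks

We found the best large deviation rate function for constrained sampling with Gaussian or mini-batch gradient noise. For Gaussian noise it is the rate function of a reversible diffusion, and one deterministic sampler attains it for all targets. For non-Gaussian noise in dimension at least two, it can be attained at any given target but not at all targets together. For steady states of reflected diffusions with general drift, one sampler is optimal for every sub-Gaussian noise law.

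Optimality here refers to the number of queries. The balanced sampler solves a global minimization at each step and its constants depend on the dimension, so we make no claim about its running time. With exact gradients there is no finite bound, and the benefit of $J$ is a question of computation. Importance sampling schemes, whose queries follow a different law, are not samplers in our sense. It remains open to describe all rate functions that can be achieved jointly across Gibbs targets when the noise is not Gaussian.

## A Summary of Notations

| Notation | Description |
|---|---|
| $\Lambda_x,\ \Lambda_x^*$ | Cumulant generating function and Cramér transform of $Q_x$ |
| $Q^\theta,\ Q[b]$ | Tilt of $Q$ by $\theta$; tilt of $Q$ with mean $b$ |
| $\mathcal T,\ \mathcal D_A$ | Fields tangent to $\partial K$; functions with $A\nabla\psi\in\mathcal T$ |
| $S_k,\ Z_k$ | Empirical Stein functional; exponential martingale |
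| $\mathcal H_Q\theta$ | $\nabla\cdot\theta-\Lambda(\theta)$ |
| $\pi_Q^A$ | Steady state of (2.9) |
| $I_Q^A,\ B_Q$ | Rate functions in (2.10) |

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

We use the level set method of Talenti (1976). We may assume $\varphi\ne0$. It suffices to show that if $\delta>0$ and
$$\nabla\cdot(A\nabla\varphi)+M|A\nabla\varphi|\ge-\delta\quad\text{on }K,$$
then $\|\varphi\|_{L^1}\le\delta e^{CM}$.

For $\min\varphi<t<\max\varphi$, let $P(t)$ be the area of $\{\varphi=t\}$, and put
$$V(t)=|\{\varphi>t\}|,\qquad q(t)=\int_{\{\varphi=t\}}|\nabla\varphi|,\qquad F(t)=\delta|K|+M\|A\|_\infty\int_{\{\varphi>t\}}|\nabla\varphi|\,dx.$$
By Sard's theorem, almost every $t$ is a regular value. The corresponding level set meets $\partial K$ transversally, because the boundary condition and $\langle A\mathbf n,\mathbf n\rangle>0$ exclude a nonzero normal gradient.

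Integrate the differential inequality over $\{\varphi>t\}$. There is no flux through $\partial K$, so
$$a\,q(t)\le\int_{\{\varphi=t\}}\frac{\langle A\nabla\varphi,\nabla\varphi\rangle}{|\nabla\varphi|}\le F(t).$$
By the coarea formula, $F$ is absolutely continuous with $-F'=M\|A\|_\infty P$. At regular values, $-V'=\int_{\{\varphi=t\}}|\nabla\varphi|^{-1}$, so Cauchy–Schwarz gives $P^2\le-qV'$. The relative isoperimetric inequality in $K$ gives
$$P\ge\iota(V),\qquad\iota(v)=c\min(v,|K|-v)^{1-1/d}.$$
Combining these bounds, for almost every $t$,
$$-\frac{F'}F\le\frac{M\|A\|_\infty}a\cdot\frac{-V'}{\iota(V)}.$$
Since $V$ is monotone, $\int-V'/\iota(V)\,dt\le\int_0^{|K|}dv/\iota(v)<\infty$. Integrating from $\min\varphi$ to $\max\varphi$, where $F=\delta|K|$, yields
$$M\|A\|_\infty\|\nabla\varphi\|_{L^1}\le\delta|K|e^{CM}.$$
The $L^1$ Poincaré inequality and $M\ge1$ complete the proof. ∎

### B.2 Proof of Lemma 2

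Let $l(x,y)=\log(dQ'_x/dQ_x)(y)$. The selection rule is the same under both oracles, so the log-likelihood ratio of the whole run is $W=\sum_kl(x_k,Y_k)$. Under $\mathbb P_{Q'}$, it is at most $nL_n(\kappa)$ plus a centered martingale. By (2.1), the variance of this martingale is at most $Cn$. Chebyshev's inequality gives
$$\mathbb P_{Q'}\big(E\cap\{W>n(r+\delta)\}\big)\le\frac C{n\delta^2}.$$
The claim follows from $\mathbb P_Q(E)=\mathbb E_{Q'}[e^{-W}\mathbf 1_E]$. ∎

### B.3 Proof of Lemma 3

We use two standard estimates.

- **Moser's bound** (Lieberman, 2013, Chapter 5). Suppose $u\ge0$ is Lipschitz and $\int\langle A\nabla u,\nabla\chi\rangle\le C_0\int(|\nabla u|+u)\chi$ for all nonnegative $\chi\in H^1(K)$. Then $\max_Ku\le C_1\|u\|_{L^1}$, with $C_1=C_1(K,A,C_0)$.
- **The estimate of Amann and Crandall (1978).** Suppose $\psi\in\mathcal D_A$, $\|\psi\|_\infty\le C_0$ and $|\nabla\cdot(A\nabla\psi)|\le C_0(1+|\nabla\psi|^2)$. Then $\|\psi\|_{W^{2,p}}\le C(K,A,C_0,p)$ for every finite $p>d$.

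We apply the continuity method to
$$\mathcal H_Q(A\nabla\psi)+\lambda=tg,\qquad\langle A\nabla\psi,\mathbf n\rangle=0\ \text{on }\partial K,\qquad\int_K\psi\,dx=0,\qquad t\in[0,1].$$
At $t=0$, the pair $(0,0)$ is a solution. Solutions in $C^{2,\alpha}$ are smooth by Schauder theory. The linearization is the isomorphism of Section 2.2 with $m=\nabla\Lambda(A\nabla\psi)$. So the set of solvable $t$ is open. To show that it is closed, we bound solutions uniformly in $t$.

*The constant.* At a maximum or minimum of $\psi$ we have $\nabla\psi=0$. On $\partial K$ this follows from the boundary condition. The Hessian at such a point is semidefinite, and evaluating the equation there gives $|\lambda|\le\|g\|_\infty$.

*The $L^1$ norm.* By (2.1),
$$-C(1+|A\nabla\psi|)\le\nabla\cdot(A\nabla\psi)\le C(1+|\nabla\psi|^2).\tag{B.1}$$
The left inequality and Lemma 1 give $\|\psi\|_{L^1}\le C$.

*The supremum norm.* By the left inequality in (B.1), Moser's bound applies to $1+\psi_+$. Hence $\psi\le C$. Next let $u=e^{-\beta\psi}$. For a large fixed $\beta$, the right inequality gives
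$$\nabla\cdot(A\nabla u)=u\big(\beta^2\langle A\nabla\psi,\nabla\psi\rangle-\beta\nabla\cdot(A\nabla\psi)\big)\ge-C\beta u.$$
So $\max u\le C_1\|u\|_{L^1}$. It follows that the set $\{u\ge\max u/(2C_1|K|)\}$ has volume at least $1/(2C_1)$. On this set $\psi\le\min\psi+C$, and the $L^1$ bound gives $\min\psi\ge-C$.

The Amann–Crandall estimate now bounds $\psi$ in $C^{1,\alpha}$. Schauder estimates then bound it in $C^{3,\alpha}$. By compactness the set of solvable $t$ is closed, so it contains $t=1$. ∎

### B.4 Proof of Lemma 4

Suppose $B_Q(\nu)<\infty$. Then $\nu(\nabla\cdot\theta)\le C(1+\|\theta\|_{L^2(\nu)}^2)$ on $\mathcal T$. By scaling, $|\nu(\nabla\cdot\theta)|\le C\|\theta\|_{L^2(\nu)}$. So there is $p\in L^2(\nu;\mathbb R^d)$ with
$$\nu(\nabla\cdot\theta)=\nu(\langle\theta,p\rangle),\qquad\theta\in\mathcal T.\tag{B.2}$$
In the interior of $K$, the distributional gradient of $\nu$ is the finite measure $-p\nu$. Hence $\nu$ has a density $\rho$ there, and $\nabla\rho=-p\rho\in L^1$.

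Let $d_K$ be the distance to $\partial K$, and let $\zeta$ be smooth and compactly supported with $\zeta(0)=0$ and $\zeta'(0)=1$. For small $\delta$, the field $\theta_\delta=\delta\zeta(d_K/\delta)\nabla d_K$ lies in $\mathcal T$. As $\delta\downarrow0$ it tends uniformly to zero, while $\nabla\cdot\theta_\delta\to\mathbf 1_{\partial K}$ boundedly. By (B.2), $\nu(\partial K)=0$. Thus $\nu=\rho\,dx$ with $\rho\in W^{1,1}$.

For any such $\nu$, integration by parts gives
$$B_Q(\nu)=\sup_{\theta\in\mathcal T}\nu\big(\langle\theta,p_\nu\rangle-\Lambda(\theta)\big).$$
Every bounded measurable field is a bounded almost-everywhere limit of compactly supported smooth fields. The supremum may therefore be taken over bounded measurable fields. Maximize pointwise over the first $N$ terms of a dense sequence in $\mathbb R^d$ that starts at $0$, and let $N\to\infty$. Monotone convergence gives $B_Q(\nu)=\nu(\Lambda^*(p_\nu))$. ∎

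### B.5 Proof of Lemma 5

*Gaussian noise.* Here $D_x=\mathbb R^d$, and Lemma 4 gives (2.16). Take smooth $u_j\to u$ in $H^1$, and let $\mu_{f_j}\propto(u_j^2+1/j)\mu_f$. Then $\mu_{f_j}\to\nu$, and the normalizing constants tend to one. The gradient of $\sqrt{u_j^2+1/j}$ is $\nabla u_j$ times a scalar of modulus at most one. Hence $\limsup_jB_Q(\mu_{f_j})\le B_Q(\nu)$.

*Mini-batch noise.* Let $\mathcal C_x$ be the convex hull of the points $G_i(x)$. Since $\Lambda_x^*=\infty$ outside $\mathcal C_x$, Lemma 4 gives $|\nabla\rho|\le C\rho$. The functions $\log(\rho+\delta)$ are then Lipschitz uniformly in $\delta>0$. So $\rho>0$, and $f'=-\log\rho$ is Lipschitz with $\nabla f'(x)\in\mathcal C_x$ almost everywhere.

Put $f^t=(1-t)f'+tf$ for $t\in(0,1)$. Convexity and $\Lambda^*(\nabla f)=0$ give $\Lambda^*(\nabla f^t)\le\Lambda^*(\nabla f')$. Also $d\mu_{f^t}/d\nu\to1$ uniformly as $t\downarrow0$. Thus $\limsup_{t\downarrow0}B_Q(\mu_{f^t})\le B_Q(\nu)$, and it remains to smooth $f^t$ for fixed $t$.

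The gradient $\nabla f^t(x)$ lies almost everywhere in the convex set $\mathcal C_x^t=(1-t)\mathcal C_x+t\nabla f(x)$. These sets vary continuously with $x$. Since $\nabla f(x)\in D_x$, their graph is a compact subset of $D$.

Let $\Phi_\delta$ be the time-$\delta$ flow of a smooth vector field that points strictly inward on $\partial K$. The function $f^t\circ\Phi_\delta$ is defined on a neighborhood of $K$. Mollify it at a sufficiently small scale to obtain a smooth $f_\delta$. As $\delta\downarrow0$, we have $f_\delta\to f^t$ uniformly and in $W^{1,1}$.

Moreover, $\nabla f_\delta(x)$ is an average of nearby values of $\nabla f^t$, up to a uniform $o(1)$. It is therefore uniformly within $o(1)$ of $\mathcal C_x^t$. So for small $\delta$, the points $(x,\nabla f_\delta(x))$ stay in a fixed compact subset of $D$, on which $\Lambda^*$ is continuous. Bounded convergence gives $B_Q(\mu_{f_\delta})\to B_Q(\mu_{f^t})$. A diagonal sequence completes the proof. ∎
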